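# The Second-Order Cost of Sign Dictionaries in Least Squares Superposition Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sparse superposition codes of length $n$ for the Gaussian channel with signal-to-noise ratio $v$, having $L$ equal-power sections of size about $L^a$. We ask whether a designed dictionary of signs can beat the Bernoulli dictionary, which is filled by fair coins. For $a$ above an explicit threshold and a fixed block error probability, it cannot do so to second order. The best rate over all sign dictionaries has dispersion $v/(1+v)$, and the Bernoulli dictionary attains it.

The converse holds for every $a>0$ and for all dictionaries with equal column norms whose entries exceed their root mean square by a factor of at most $(\ln n)^\omega$, with $\omega<1/2$ fixed. The exponent $1/2$ is sharp. With a factor $O(\sqrt{\ln n})$ and $a$ large enough, we construct real dictionaries that achieve a dispersion arbitrarily close to the smaller value $v(v+2)/(2(1+v)^2)$.

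## I. Introduction

We study how much rate a sparse superposition code loses when each entry of its dictionary is a single sign. Previous work compares random signs with random Gaussian entries. Here both kinds of dictionary may be designed.

A codeword is a sum of $L$ columns of the dictionary, one from each section. Joseph and Barron [1] analyzed Gaussian dictionaries under least squares decoding. With an outer code, their bound gives reliable communication when the gap between the capacity $C$ and the rate $R$ is of order $\sqrt{(\ln n)/n}$. Takeishi, Kawakita and Takeuchi [2] proved that the Bernoulli dictionary also achieves capacity. Takeishi and Takeuchi [3] reduced the loss in its exponent bound to $O(L^{-1/2})$, which permits a gap of order $L^{-1/4}$, and later treated binomial dictionaries [4]. These are upper bounds for particular ensembles. They do not tell whether signs cause an actual loss, or whether coin tossing is the best way to choose them.

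We answer both questions at a fixed block error probability $p\in(0,1)$. Put
$$
V_\kappa=\frac{v}{1+v}-\frac{\kappa v^2}{2(1+v)^2},\qquad 0\le\kappa\le1 .
$$
Here $V_0$ is the dispersion of i.i.d. Gaussian codebooks [7], and $V_1$ is that of the channel under a per-codeword power constraint [5], [6]. Consider equal-power sections of size about $L^a$, with no outer code. For $a$ above an explicit threshold, we show that the largest rate of any sign dictionary is
$$
C+\sqrt{V_0/n}\,\Phi^{-1}(p)+o(n^{-1/2}), \tag{1}
$$
where $\Phi$ is the standard normal distribution function. The Bernoulli dictionary attains (1). In contrast, for each $\kappa<1$ and $a$ large enough, real dictionaries with the same column norms attain (1) with $V_\kappa$ in place of $V_0$. For large $a$ and $p<1/2$, signs therefore cost a rate of order $n^{-1/2}$.

The difference $V_0-V_1$ comes from fluctuations of the codeword energy. These shrink only if many sections put a fixed fraction of their energy into $O(\ln n)$ directions each. Sign vectors can do this, as orthogonal spreading sequences show. Our main step proves that they cannot do it while keeping the channel output close to Gaussian.

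The closest converses concern two-user multiple-access channels, where the inner product of independent codewords adds to the dispersion [8]. Tan [9] proved this term necessary at the corner points of the Gaussian capacity region. He also showed that time sharing between power splits helps inside the sum-rate face; see the account in [10]. As in [9], we use a log-determinant deficit and discard an exceptional subspace. The near-Gaussianity of the output of good codes is studied in [11]. Polyanskiy and Wu [12] showed that codewords need peaks of order $\sqrt{\ln n}$ at a gap $O(n^{-1/2})$. That does not restrict sign dictionaries, whose codeword entries are sums of $L$ signs. To pass from the output to a single section, we adapt the complex-analytic proof of Cramér's decomposition theorem [13].

The converse applies to every decoder. The achievability results use least squares decoding, and we make no claim about efficient algorithms.

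Section II describes the codes. Section III states the results and derives them from four lemmas, which are proved in Section IV.

## II. Sparse superposition codes

Rates are in nats. We write $\phi_A$ for the density of $N(0,A)$, $\Pi_F$ for the orthogonal projection onto $F$, and $e_i$ for the coordinate vectors. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices, and $\|\cdot\|_{\rm F}$ is the Frobenius norm. The letter $K$ denotes constants independent of $n$, which may change at each occurrence. Inequalities are meant for large $n$.

### A. Problem setting

The channel output is $Y=c+Z$, where $c\in\mathbb R^n$ is the codeword and $Z\sim N(0,I)$. Messages are equiprobable, and the power averaged over messages is limited to a fixed $v>0$. The capacity is $C=\frac12\ln(1+v)$.

### B. Coding

A dictionary $X$ is an $n\times LM$ matrix split into $L$ sections of $M$ columns. A message selects one column per section, and the codeword is their sum. Thus $nR=L\ln M$. Put $d=n/L$.

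We call $X$ *normalized* if every column has squared norm $vd$. Its *peak factor* is
$$
B=\sqrt{L/v}\,\max_{i,j}|X_{ij}|\ge1 .
$$
A *sign dictionary* has all entries $\pm\sqrt{v/L}$, so that $B=1$. The *Bernoulli dictionary* has independent equiprobable signs. A normalized dictionary meets the power constraint once the mean codeword is subtracted, which does not affect the error probability.

Throughout, $n$ and $L$ tend to infinity with
$$
\frac{\ln M}{\ln L}\to a\in(0,\infty),\qquad \sqrt n\,(R-C)\to b\in\mathbb R. \tag{2}
$$
In particular $d\sim(a/C)\ln n$.

### C. Decoding

The least squares decoder returns a message whose codeword is nearest to $Y$. We denote its block error probability by $P_e=P_e(X)$. No decoder has a smaller one.

### D. Performance

We use two standard bounds, variants of those in [14] and [6].

**Lemma 1.** For every positive density $\psi$, measurable set $\mathcal D$ and real $x$,
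$$
1-P_e\le \Pr\Big[\ln\frac{\phi_I(Z)}{\psi(Y)}>x\Big]+\Pr[Y\notin\mathcal D]+e^{x-nR}\int_{\mathcal D}\psi .
$$

*Proof.* Outside the two events, $Y\in\mathcal D$ and $\phi_I(Y-c)\le e^x\psi(Y)$. Integrate over the disjoint decoding regions. ∎

**Lemma 2.** Let the columns be independent, and identically distributed within each section. For $S\subset\{1,\dots,L\}$, let $y_S$ be $Z$ plus the transmitted columns of the sections in $S$, and let $p_S$ be its density. Then
$$
\mathbb EP_e\le\mathbb E\min(1,\Omega),\qquad \Omega=\sum_{S\ne\emptyset}M^{|S|}\frac{p_S(y_S)}{\phi_I(Z)} .
$$

*Proof.* Condition on $Z$ and the transmitted columns. A message that differs from the true one exactly on $S$ has expected likelihood $p_S(y_S)$. Apply Markov's inequality and the union bound. ∎

## III. Main results

We begin with the converse.

**Theorem 3.** Assume (2) and fix $0\le\omega<1/2$. Every sequence of normalized dictionaries with $B\le(\ln n)^\omega$ satisfies
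$$
\liminf P_e\ge\Phi\big(b/\sqrt{V_0}\big).
$$
With no assumption on $B$, normalized dictionaries satisfy $\liminf P_e\ge\Phi(b/\sqrt{V_1})$ whenever $b\le0$.

For the matching result, let $\nu_0=v/(2C)>1$ and $\nu_1=v/(2(1+v)C)<1$, and define
$$
E_j=\max_{0\le\lambda\le1}\{\lambda|\nu_j-1|-\lambda^2\nu_j\},\qquad a_0(v)=\frac1{\min(E_0,E_1)} .
$$

**Theorem 4.** Assume (2) with $a>a_0(v)$. For the Bernoulli dictionary, $P_e(X)\to\Phi(b/\sqrt{V_0})$ in probability.

*Remark.* Appending constant rows to a sign dictionary leaves $P_e$ unchanged. Hence the best error probability is monotone in $n$ for given $L$ and $M$, and Theorems 3 and 4 give (1). The numbers $1/E_0$ and $1/E_1$ are the limits of the two end terms in the maximum that defines the section size threshold $a_{v,L}$ in [1], [3]. Thus $a_0(v)\le\lim a_{v,L}$.

**Theorem 5.** For each $\kappa\in(0,1)$ there is $a_1(v,\kappa)$ with the following property. Under (2) with $a>a_1(v,\kappa)$, there are normalized dictionaries with $B=O(\sqrt{\ln n})$ and
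$$
\limsup P_e\le\Phi\big(b/\sqrt{V_\kappa}\big).
$$

*Remark.* Taking $b<0$ shows that the first claim of Theorem 3 fails for $\omega>1/2$, and that $V_1$ in the second claim cannot be increased uniformly in $a$. We do not determine the best dispersion of real dictionaries for a given $a$.

To state the lemmas, let $\hat U_1,\dots,\hat U_L$ be independent random vectors with $\|\hat U_l\|^2=vd$. They will be the transmitted columns of either a fixed or a random dictionary. Put
$$
\mu_l=\mathbb E\hat U_l,\quad U_l=\hat U_l-\mu_l,\quad \Sigma_l=\mathbb EU_lU_l^T,\quad \Sigma=\sum_l\Sigma_l,\quad J=(I+\Sigma)^{-1}.
$$
Then $\|U_l\|\le2\sqrt{vd}$ and $\operatorname{tr}\Sigma_l\le vd$. After subtracting the mean, $c=\sum_lU_l$ and $Y=c+Z$. Define
$$
\Delta=nC-\tfrac12\ln\det(I+\Sigma),\qquad \Theta=\tfrac12\big(Y^TJY-\|Z\|^2\big),
$$
so that
$$
\ln\frac{\phi_I(Z)}{\phi_{I+\Sigma}(Y)}=nC-\Delta+\Theta. \tag{3}
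$$
The dispersion is governed by
$$
\kappa_n=\frac{(1+v)^2}{nv^2}\sum_l\operatorname{tr}\big[(J\Sigma_l)^2\big].
$$

**Lemma 6.**

(i) We have $\Delta\ge0$, $\mathbb E\Theta=0$ and $\operatorname{Var}\Theta=O(nd)$. The eigenvalues $\lambda_j$ of $\Sigma$ satisfy
$$
\sum_j\frac{(\lambda_j-v)^2}{1+\lambda_j}+\sum_l\|\mu_l\|^2\le K\Delta. \tag{4}
$$

(ii) Suppose $\Delta\le n^{0.6}$. Then $\limsup\kappa_n\le1$. If $\kappa_n\to\kappa$, then $\Theta/\sqrt n$ converges in law to $N(0,V_\kappa)$.

(iii) If in addition $\|\Sigma-vI\|=o(n^{-1/2})$, then $(\mathcal I-nC)/\sqrt n$ has the same limit, where $\mathcal I=\frac n2\ln(\|Y\|^2/\|Z\|^2)$.

The next two lemmas are the core of the converse.

**Lemma 7.** Consider fixed normalized dictionaries with $\limsup P_e<1$. Then $\Delta\le n^{0.6}$. Moreover, there are a constant $\gamma>0$ and subspaces $H\subset\mathbb R^n$ such that

(a) $u^T\Sigma u\le2v\|u\|^2$ for $u\in H$;

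(b) $\operatorname{tr}(\Pi_{H^\perp}\Sigma)=O(n^{0.9})$;

(c) for all $\zeta\in H+\mathrm iH$ with $\|\zeta\|\le\gamma\sqrt d$,
$$
\big|e^{-\zeta^T\Sigma\zeta/2}\,\mathbb Ee^{\zeta^Tc}-1\big|\le e^{-\gamma d}.
$$

**Lemma 8.** If (a)–(c) hold and $B\le(\ln n)^\omega$ for a fixed $\omega<1/2$, then $\kappa_n\to0$.

The last lemma takes the role of the binomial–Gaussian comparisons in [2], [3]. It allows any number of signs, with unequal weights.

**Lemma 9.** Let $z\sim N(0,1)$, and let the signs in $z\pm\rho_1\pm\dots\pm\rho_k$ be equiprobable and independent of each other and of $z$. The density of this sum is everywhere at most $\exp(\frac34\sum_j\rho_j^4)\,\phi_{1+\sum_j\rho_j^2}$.

### A. Proof of Theorem 3

Pass to a subsequence along which $P_e$ tends to its lower limit. We may assume that this limit is below $1$. By Lemmas 7 and 6, we may also assume $\kappa_n\to\kappa\in[0,1]$.

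Apply Lemma 1 with $\psi=\phi_{I+\Sigma}$, $\mathcal D=\mathbb R^n$ and $x=nR-n^{1/4}$. By (3) and $\Delta\ge0$,
$$
P_e\ge\Pr[\Theta\le n(R-C)-n^{1/4}]-o(1)\to\Phi\big(b/\sqrt{V_\kappa}\big).
$$
Under the assumption on $B$, Lemma 8 gives $\kappa=0$. In general $V_\kappa\ge V_1$, which gives the second claim. ∎

### B. Proof of Theorem 4

By Theorem 3, applied to the best sign dictionary, it suffices to show $\limsup\mathbb EP_e\le\Phi(b/\sqrt{V_0})$. For the Bernoulli ensemble, $\Sigma=vI$ and $\kappa_n=1/L$. By Lemmas 2 and 6(iii), it is therefore enough to prove
$$
\Omega\cdot\mathbf 1\{\mathcal I\ge nR+n^{1/4}\}\to0\quad\text{in probability}. \tag{5}
$$

Put $x_Z=\|Z\|^2/n$. Then $\phi_I(Z)=e^{-\Xi}(2\pi ex_Z)^{-n/2}$, where $\Xi=\frac n2(x_Z-1-\ln x_Z)$ is bounded in probability. Apply Lemma 9 to each coordinate of $y_S$, and maximize the resulting Gaussian density over its variance. This gives
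$$
\Omega\le e^\Xi\sum_{S\ne\emptyset}e^{v^2d|S|/L}M^{|S|}\Big(\frac{\|Z\|}{\|y_S\|}\Big)^n. \tag{6}
$$

Let $\xi_l=U_l^TZ$ and $\xi_l'=U_l^T(Y-U_l)$. These satisfy
$$
\mathbb Ee^{s\xi_l}=e^{s^2vd/2},\qquad \mathbb Ee^{s\xi'_l}\le e^{s^2v(1+v)d/2}. \tag{7}
$$
Hence, with probability tending to one, all $|\xi_l|$ and $|\xi_l'|$ are at most $Kd$, and $\sum_l|\xi_l|=o(n)$. Likewise $\|Z\|^2\sim n$ and $\|Y\|^2\sim(1+v)n$.

Since $L/n\to0$, with probability tending to one all singular values of the matrix $(U_1,\dots,U_L)$ are $(1+o(1))\sqrt{vd}$ [15, Thm. 4.6.1]. Uniformly in $S$, it follows that
$$
\|y_S\|^2=\|Z\|^2+\sum_{l\in S}\big(vd+2\xi_l+o(d)\big)=\|Y\|^2-\sum_{l\notin S}\big(vd+2\xi'_l+o(d)\big).
$$

Fix a small $\eta>0$, put $\alpha=|S|/L$, and split the sum in (6) into three parts.

*Case $\eta<\alpha<1-\eta$.* Each term is $\exp\{-n(\frac12\ln(1+\alpha v)-\alpha C+o(1))\}$, which is exponentially small by strict concavity. There are only $2^L=e^{o(n)}$ terms.

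*Case $\alpha\le\eta$.* Expanding $\ln(\|y_S\|^2/\|Z\|^2)$ bounds this part by
$$
\prod_l(1+t_l)-1,\qquad t_l=M^{1+K\eta}e^{-vd/2-\xi_l}.
$$

*Case $\alpha\ge1-\eta$.* Expanding $\ln(\|y_S\|^2/\|Y\|^2)$ bounds this part by
$$
e^{v^2d+nR-\mathcal I}\prod_l(1+t_l'),\qquad t'_l=M^{-1+K\eta}e^{(vd/2+\xi_l')/(1+v)}.
$$

Here $K$ does not depend on $\eta$. For the $\lambda$ attaining $E_0$, (7) gives
$$
\mathbb E\Big(\sum_lt_l\Big)^\lambda\le\sum_l\mathbb Et_l^\lambda\le LM^{-E_0+K\eta+o(1)}.
$$
The same holds for $t_l'$ with $E_1$. As $a>a_0(v)$, both bounds tend to zero for small $\eta$. Both products then tend to $1$ in probability, which proves (5). ∎

### C. Proof of Theorem 5

Each column will consist of a Gaussian part in a short private block, together with signs elsewhere that restore its norm.

*Construction.* Put $\theta=\sqrt\kappa$. We choose a small $\eta<(1-\theta)v$ depending on $v$ and $\theta$, and then take $a$ large. The constants in $O(\eta)$ below depend only on $v$.

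Partition the coordinates into blocks $I_1,\dots,I_L$ of sizes $d_l\in\{\lfloor d\rfloor,\lceil d\rceil\}$, with projections $\Pi_l$. Draw the columns of section $l$ independently as copies of
$$
U_l=G_l+\rho_lW_l,\qquad \rho_l^2=\frac{vd-\|G_l\|^2}{n-d_l}.
$$
Here $G_l$ is $N(0,\theta v\Pi_l)$ conditioned on $|\|G_l\|^2-\theta vd|\le\eta d$. The independent vector $W_l$ vanishes on $I_l$ and has independent equiprobable entries $\pm1$ elsewhere.

Then $\|U_l\|^2=vd$ and $L\rho_l^2=(1-\theta)v+O(\eta)$. For large $a$, the conditioning removes probability at most $n^{-4}$. Consequently
$$
\Sigma_l=(\theta v+O(n^{-2}))\Pi_l+(\mathbb E\rho_l^2)(I-\Pi_l),\qquad \|\Sigma-vI\|=O(d/n).
$$
Thus $\Delta=O(d)$ and $\kappa_n\to\theta^2=\kappa$. As before, (5) will imply $\limsup\mathbb EP_e\le\Phi(b/\sqrt{V_\kappa})$.

*The densities.* Fix $S\neq\emptyset$ with complement $T$. Let $I_S=\bigcup_{l\in S}I_l$, with size $n_S$ and projection $\Pi_S$, and likewise for $T$. Put
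$$
\alpha=n_S/n,\qquad x_S=\|\Pi_Sy_S\|^2/n_S,\qquad x_T=\|\Pi_Ty_S\|^2/n_T .
$$
Factors involving $x_T$ are omitted when $T=\emptyset$.

Condition on $G=\sum_lG_l$ and apply Lemma 9 to each coordinate of $y_S$. Raise all the resulting variances to $1+s$, where $s$ is $\sum_{l\in S}\rho_l^2$ rounded up to a multiple of $1/n$. The increases total at most $1+Kn_S/L$, so the two steps together cost a factor $e^{K(1+\alpha d)}$.

Now sum over the $O(n)$ possible values of $s$, remove the conditioning in the law of $G$ at the cost of a factor $2$, and integrate. This bounds $p_S$ by $e^{K(1+\alpha d)}\sum_s\phi_{(1+s)I+\theta v\Pi_S}$. Maximizing over the variances on $I_S$ and $I_T$ separately gives
$$
p_S(y_S)\le n^2e^{K\alpha d}(2\pi e)^{-n/2}x_S^{-n_S/2}x_T^{-n_T/2}. \tag{8}
$$

*The energies.* Suppose $m=\min(|S|,|T|)\ge1$, and put $h=n\alpha(1-\alpha)\ge md/3$. With $w_S=\sum_{l\in S}\rho_lW_l$, define
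$$
\begin{aligned}
D_1&=\alpha\|Y\|^2-n_Sx_S=\sum_{i\in I_S}\big(2Y_iw_{T,i}-w_{T,i}^2-(1-\alpha)Y_i^2\big)+\alpha\sum_{i\in I_T}Y_i^2,\\
D_2&=n_Tx_T-(1-\alpha)\|Z\|^2=\sum_{i\in I_T}\big(2Z_iw_{S,i}+w_{S,i}^2+\alpha Z_i^2\big)-(1-\alpha)\sum_{i\in I_S}Z_i^2 .
\end{aligned}
$$
We have $\mathbb E[\|\Pi_lY\|^2\mid G]=d_l(1+v+O(\eta))$ for every $l$. Hence both conditional means equal $h((1-\theta)v+O(\eta))$.

Given $G$, the coordinates are independent. The squared sub-Gaussian norms of $w_{S,i}$, $w_{T,i}$ and $Y_i-G_i$ are $O(\alpha)$, $O(1-\alpha)$ and $O(1)$, respectively. Substitute $Y_i=G_i+(Y_i-G_i)$ in $D_1$. The terms linear in $G$ form a sub-Gaussian sum with squared norm
$$
O\big((1-\alpha)\|\Pi_SG\|^2+\alpha^2\|\Pi_TG\|^2\big)=O(h).
$$
The other random terms of $D_1$ and $D_2$ have bounded sub-exponential norms, whose squares sum to $O(h)$.

By the Hoeffding and Bernstein inequalities [15, Ch. 2], a deviation of $\eta h$ has probability at most $Ke^{-\eta^2h/K}$, where $K$ depends only on $v$. At most $2L^m$ sets have a given $m$. So for large $a$, with probability tending to one,
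$$
D_1,\ D_2=h\big((1-\theta)v+O(\eta)\big)\quad\text{for all such }S.
$$

Put $x_Y=\|Y\|^2/n$, which tends to $1+v$ in probability. Since $x_S=x_Y-D_1/n_S$ and $x_T=x_Z+D_2/n_T$, both lie within $O(\eta)$ of $[1,1+v]$, and $x_S-x_T=\theta v+O(\eta)$. Using $\ln u\ge1-1/u$, we obtain
$$
n_S\ln\frac{x_S}{x_Y}+n_T\ln\frac{x_T}{x_Z}\ge\frac{D_2}{x_T}-\frac{D_1}{x_S}\ge h\Big(\frac{\theta(1-\theta)v^2}{(1+v)^2}-O(\eta)\Big)\ge2\gamma_0h ,
$$
where $\gamma_0=\gamma_0(v,\theta)>0$, provided $\eta$ is small.

*Conclusion.* Since $|n_S-|S|d|\le m$, we have $|S|\ln M\le\alpha nR+mR$. By (8), the term of $\Omega$ indexed by $S$ is at most
$$
e^\Xi n^2\exp\{\alpha(nR-\mathcal I+Kd)+mR-\gamma_0md/3\}.
$$
This also holds for $T=\emptyset$, with $m=0$. On the event $\mathcal I\ge nR+n^{1/4}$, the term with $m=0$ tends to zero. The other terms total at most $2e^\Xi n^2\sum_{m\ge1}(Le^{R-\gamma_0d/3})^m$, which tends to zero for large $a$. This proves (5).

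Choose a dictionary whose error probability is at most the ensemble average, and rotate it by a uniformly random orthogonal matrix. This preserves $P_e$ and the column norms. Each entry then exceeds $t\sqrt{v/L}$ in modulus with probability at most $2e^{-t^2/2}$. There are $n^{O(1)}$ entries, so some rotation has $B=O(\sqrt{\ln n})$. ∎

## IV. Proofs of lemmas

### A. Proof of Lemma 6

With $u_j=(1+\lambda_j)/(1+v)$, the identity $\operatorname{tr}\Sigma=nv-\sum_l\|\mu_l\|^2$ gives
$$
2\Delta=\sum_j(u_j-1-\ln u_j)+\frac1{1+v}\sum_l\|\mu_l\|^2 .
$$
Since $u-1-\ln u\ge(u-1)^2/(2\max(1,u))$, we get $\Delta\ge0$ and (4).

Put $\xi_l=J^{1/2}U_l$, $s_l=\xi_1+\dots+\xi_l$, $\Gamma_l=\mathbb E\xi_l\xi_l^T$ and $\Gamma=\sum_l\Gamma_l\preceq I$. For deterministic symmetric matrices with $\|Q_k\|\le1$,
$$
\operatorname{Var}\sum_{j,k}\xi_j^TQ_{\max(j,k)}\xi_k=O(nd). \tag{9}
$$
Indeed, the diagonal part is a sum of $L$ independent terms of size $O(d)$. The rest is the martingale $2\sum_k\xi_k^TQ_ks_{k-1}$, whose variance is at most $4\sum_k\mathbb E\|\xi_k\|^2\le4n$.

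Now write
$$
2\Theta=\sum_l\|\xi_l\|^2+2\sum_l\xi_l^Ts_{l-1}+\big(2Z^TJc+Z^T(J-I)Z\big). \tag{10}
$$
Its mean is $\operatorname{tr}(J\Sigma+J-I)=0$. The last bracket has variance $O(n)$, so (9) completes the proof of (i).

Suppose $\Delta\le n^{0.6}$. By (4), the empirical distribution of the $\lambda_j$ tends to the point mass at $v$. Hence
$$
\sum_l\operatorname{tr}\Gamma_l^2\le\operatorname{tr}\Gamma^2\sim nv^2/(1+v)^2,
$$
so $\limsup\kappa_n\le1$. Also, $J'=J-I/(1+v)$ satisfies $\operatorname{tr}(J'^2(I+\Sigma))=O(n^{0.6})$. We treat the three terms of (10) after centering and dividing by $\sqrt n$.

For the first term,
$$
\|\xi_l\|^2=\frac{vd-\|\mu_l\|^2-2\mu_l^TU_l}{1+v}+U_l^TJ'U_l .
$$
The variance of their sum is at most $Kd\big(\sum_l\|\mu_l\|^2+\operatorname{tr}(J'^2\Sigma)\big)=o(n)$, so this term vanishes.

The second term is a martingale. Given $\xi_l$, its $l$th increment is a sum of independent centered variables of size $O(d)$, with total variance $O(d)$. The fourth moments of the increments therefore sum to $O(Ld^3)=o(n^2)$. The conditional variances sum to $4\sum_ls_{l-1}^T\Gamma_ls_{l-1}$. This has mean $2(\operatorname{tr}\Gamma^2-\sum_l\operatorname{tr}\Gamma_l^2)$, and variance $O(nd)$ by (9) with $Q_k=\sum_{l>k}\Gamma_l$. The martingale central limit theorem [16, Cor. 3.1] gives a normal limit with variance $2(1-\kappa)v^2/(1+v)^2$.

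In the third term, $Z^TJ'Z$ has variance $o(n)$, and $\|Jc\|^2/n\to v/(1+v)^2$ in probability by (9). Given $c$, what remains has the law of
$$
2\|Jc\|Z_1-\frac v{1+v}(\|Z\|^2-n).
$$
Its limit is normal with variance $(4v+2v^2)/(1+v)^2$, independently of the second term. The two variances sum to $4V_\kappa$, which proves (ii).

Finally, $\|Z\|^2$ and $Y^TJY$ are both $n+O(\sqrt n)$ in probability. Under (iii), $\|Y\|^2=(1+v)(1+o(n^{-1/2}))Y^TJY$. Expanding the logarithms gives $\mathcal I-nC=\Theta+o(\sqrt n)$ in probability. ∎

### B. Proof of Lemma 7

Use Lemma 1 with $\psi=\phi_{I+\Sigma}$. If $\Delta>n^{0.6}$ along a subsequence, take $x=nC-n^{0.6}/2$ and $\mathcal D=\mathbb R^n$. Then (3) and $\operatorname{Var}\Theta=O(nd)$ give $P_e\to1$, a contradiction.

Let $H_0$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue at most $2v$. By (4), $\operatorname{tr}(\Pi_{H_0^\perp}\Sigma)=O(n^{0.6})$.

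*Few planes are non-Gaussian.* Let $Y^*\sim N(0,I+\Sigma)$. Call a two-dimensional subspace $\mathcal P\subset H_0$ *bad* if some real 1-Lipschitz function $f$ satisfies
$$
\mathbb Ef(\Pi_{\mathcal P}Y)-\mathbb Ef(\Pi_{\mathcal P}Y^*)>n^{-0.1}.
$$
Suppose there are $m=\lceil n^{0.9}\rceil$ mutually orthogonal bad planes $\mathcal P_j$, with functions $f_j$. Then $\Psi(y)=\sum_jf_j(\Pi_{\mathcal P_j}y)$ is $\sqrt m$-Lipschitz, and $\mathbb E\Psi(Y)-\mathbb E\Psi(Y^*)>n^{0.8}$.

Put $\bar\Psi(x)=\mathbb E\Psi(x+Z)$. Its gradient lies in $H_0$ and has norm at most $\sqrt m$. Its Hessian is block diagonal, and Gaussian integration by parts shows that each block has norm at most $1$. If $U_k'$ is an independent copy of $U_k$, then
$$
\bar\Psi(c-U_k+U'_k)-\bar\Psi(c-U_k)=\nabla\bar\Psi(c)^TU_k'+O(d).
$$
The left side has the law of $\bar\Psi(c)-\bar\Psi(c-U_k)$. So the Efron–Stein inequality [17, Thm. 3.1] gives
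$$
\operatorname{Var}\bar\Psi(c)\le2\,\mathbb E\big[\nabla\bar\Psi(c)^T\Sigma\nabla\bar\Psi(c)\big]+O(Ld^2)=O(nd).
$$
The Gaussian Poincaré inequality gives $\operatorname{Var}(\Psi(Y)\mid c)\le m$. Hence $\operatorname{Var}\Psi(Y)=O(nd)$.

Let $\mathcal D=\{\Psi\ge\mathbb E\Psi(Y^*)+n^{0.8}/2\}$. Chebyshev's inequality gives $\Pr[Y\notin\mathcal D]\to0$. Gaussian concentration on $H_0$ [17, Thm. 5.6] gives $\int_{\mathcal D}\psi\le e^{-n^{0.7}/K}$. Lemma 1 with $x=nC+n^{0.6}$ now yields $P_e\to1$, again a contradiction.

Take a maximal orthogonal family of bad planes, and let $H$ be its orthogonal complement in $H_0$. Then (a) and (b) hold, and $H$ contains no bad plane.

*Tails.* Fix a plane $\mathcal P\subset H$. Below, $\gamma_1,\gamma_2,\gamma_3$ are positive constants independent of $\mathcal P$. Testing with $\min(1,(\|y\|-\sqrt d+1)_+)$ and using $d\asymp\ln n$, we find
$$
\Pr[\|\Pi_{\mathcal P}Y\|>\sqrt d]\le e^{-\gamma_1d}.
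$$
We amplify this by Hoffmann-Jørgensen's stopping argument. Let $s_k=\Pi_{\mathcal P}(U_1+\dots+U_k)$. Since $\mathbb E\|\Pi_{\mathcal P}Y-s_k\|^2\le2+4v$, conditioning on the first exit gives
$$
\Pr\big[\max_k\|s_k\|>2\sqrt d\big]\le2e^{-\gamma_1d}.
$$
Restart the walk whenever it has moved by more than $4\sqrt d$ since the last restart. Each further restart has conditional probability at most $2e^{-\gamma_1d}$, and each overshoot is at most $2\sqrt{vd}$. After adding the noise, we obtain a constant $K_0$ with
$$
\Pr[\|\Pi_{\mathcal P}Y\|>jK_0\sqrt d]\le e^{-\gamma_2jd},\qquad j=1,2,\dots. \tag{11}
$$
The same bound holds for $Y^*$.

*Exponential moments.* Given $\zeta$ as in (c), choose $\mathcal P\subset H$ containing its real and imaginary parts. Let $\chi$ be the nearest-point map onto the ball of radius $K_0\sqrt d$ in $\mathcal P$. The function $e^{\zeta^T\chi(y)}$ has Lipschitz constant at most $\gamma\sqrt d\,e^{\gamma K_0d}$. Since $\mathcal P$ is not bad, (11) gives
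$$
|\mathbb Ee^{\zeta^TY}-\mathbb Ee^{\zeta^TY^*}|\le2\gamma\sqrt d\,e^{\gamma K_0d}n^{-0.1}+4\sum_{j\ge1}e^{\gamma K_0(j+1)d-\gamma_2jd}\le e^{-\gamma_3d}
$$
for all small $\gamma$, with $\gamma_3$ independent of $\gamma$. Divide by $|\mathbb Ee^{\zeta^TY^*}|\ge e^{-(1+2v)\gamma^2d/2}$. For $\gamma$ small enough, this gives (c). ∎

### C. Proof of Lemma 8

We show that a typical section has only $o(d)$ directions of nonvanishing variance. To do so, we tilt its law exponentially in those directions. The tilted mean turns out to be nearly a polynomial of bounded degree over a long interval. Bounded entries keep that polynomial small, which forces its slope to be small.

Fix $\delta>0$, and fix $\epsilon\in(0,1/6)$ such that $B\le d^{1/2-3\epsilon}$. Constants may depend on $\delta$ and $\epsilon$, but not on the section. Property (c) persists when $\gamma$ is decreased, so we may assume
$$
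e^{2\gamma\sqrt v\,d}\,n^{-0.025}\le e^{-\gamma d}. \tag{12}
$$
Put $r=\gamma\sqrt d$. We use two classical facts.

- **Two-constants theorem** [18]. There is $\eta=\eta(\epsilon)\in(0,1/2)$ with the following property. If $h$ is analytic on a disc, $|h|\le1$ there, and $|h|\le\tau\le1$ on a diameter, then $|h|\le\tau^{1-\epsilon}$ on the concentric disc of $\eta$ times the radius.
- **Bernstein's inequalities** [19, Ch. 4]. If a polynomial $P$ of degree at most $j$ satisfies $|P|\le1$ on $[-1,1]$, then $|P'(0)|\le j$, and $|P(z)|\le(3s)^j$ whenever $|z|\le s$ and $s\ge1$.

*Step 1: cumulant generating functions.* By (c), no factor of $\mathbb Ee^{\zeta^Tc}=\prod_k\mathbb Ee^{\zeta^TU_k}$ vanishes on the ball $\|\zeta\|\le r$ of $H+\mathrm iH$. The factors thus have analytic logarithms $\Lambda_k$ with $\Lambda_k(0)=0$, and
$$
\Big|\sum_k\Lambda_k(\zeta)-\tfrac12\zeta^T\Sigma\zeta\Big|\le2e^{-\gamma d}. \tag{13}
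$$
Each $\Lambda_k$ is nonnegative at real points, by Jensen's inequality. With (a), this gives
$$
\operatorname{Re}\Lambda_k(\zeta)\le\Lambda_k(\operatorname{Re}\zeta)\le vr^2+1.
$$
The Borel–Carathéodory inequality then gives $|\Lambda_k|\le Kd$ for $\|\zeta\|\le r/2$. By Cauchy's estimates, for unit vectors $u_1,\dots,u_j\in H$ and $j\le3$,
$$
|\partial_{u_1}\cdots\partial_{u_j}\Lambda_k(\zeta)|\le Kd^{1-j/2},\qquad\|\zeta\|\le r/4. \tag{14}
$$

For real $t$, let $\Sigma_k(t)$ be the covariance of $U_k$ when its law is tilted by $e^{t^TU_k}$. On $H$, this is the Hessian of $\Lambda_k$. Differentiating (13) gives, as quadratic forms on $H$,
$$
\sum_k\Sigma_k(t)\preceq\sum_k\Sigma_k+e^{-\gamma d}I,\qquad t\in H,\ \|t\|\le r/4. \tag{15}
$$
With an independent copy $U_k'$,
$$
\Sigma_k(t)=\tfrac12e^{-2\Lambda_k(t)}\,\mathbb E\big[(U_k-U_k')(U_k-U_k')^Te^{t^T(U_k+U_k')}\big].
$$
The arithmetic–geometric mean inequality therefore gives
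$$
\tfrac12\big(\Sigma_k(t)+\Sigma_k(-t)\big)\succeq e^{-\Lambda_k(t)-\Lambda_k(-t)}\Sigma_k\succeq\big(1-\Lambda_k(t)-\Lambda_k(-t)\big)\Sigma_k. \tag{16}
$$

*Step 2: the tilted mean lies in a thin ellipsoid.* Call section $l$ *regular* if $\mathbb E\|\Pi_{H^\perp}U_l\|^2\le n^{-0.05}$. By (b), only $O(n^{0.95})$ sections are not regular. Fix a regular $l$.

Let $F\subset H$ be spanned by the eigenvectors of $\Pi_H\Sigma_l\Pi_H$ with eigenvalue at least $\delta$, and let $q=\dim F\le vd/\delta$. We shall prove
$$
q\le Kd^{1-2\epsilon}. \tag{17}
$$
Assume $q\ge1$, and define
$$
\tau_k=\operatorname{tr}(\Pi_F\Sigma_k),\qquad A=\sum_k\tau_k\Pi_H\Sigma_k\Pi_H,\qquad m(\zeta)=\frac{\mathbb E[U_le^{\zeta^TU_l}]}{\mathbb Ee^{\zeta^TU_l}} .
$$
Then $\tau_l\ge\delta$, $\sum_k\tau_k\le2vq$ and $\operatorname{tr}A\le Kd^2$.

For a unit $u\in F$ and real $|y|\le r/2$, we have $|\mathbb Ee^{\mathrm iyu^TU_k}-1|\le r^2\tau_k$. Hence $|\Lambda_k(\mathrm iyu)|\le Kd^2\tau_k$. (If $r^2\tau_k>1/2$, this follows from $|\Lambda_k|\le Kd$.) Apply the two-constants theorem to $\Lambda_k(zu)/(Kd^2)$ on $|z|\le r/2$. We obtain
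$$
\Lambda_k(t)\le Kd^2\tau_k^{1-\epsilon}\quad\text{for }t\in\mathcal B:=\{t\in F:\|t\|\le\eta r/2\},
$$
the case $\tau_k>1$ being trivial.

Average (15) over $\pm t$, drop $\Sigma_l(-t)\succeq0$, and use (16) for $k\ne l$. For $t\in\mathcal B$ we get, on $H$,
$$
\tfrac12\Sigma_l(t)\preceq\Sigma_l+Kd^2\sum_{k\ne l}\tau_k^{1-\epsilon}\Sigma_k+e^{-\gamma d}I .
$$
Let $\lambda\in[e^{-\gamma d},1]$ be arbitrary. Since $\tau^{1-\epsilon}\le\lambda^{-\epsilon}(\tau+\lambda)$ and $\tau_l\ge\delta$, property (a) gives
$$
\Sigma_l(t)\preceq Kd^2\lambda^{-\epsilon}(A+\lambda I)\quad\text{on }H.
$$
Now $m(t)=\int_0^1\Sigma_l(st)t\,ds$, and $t^T\Sigma_l(st)t\le Kd$ by (14). The Cauchy–Schwarz inequality yields
$$
(w^Tm(t))^2\le Kd^3\lambda^{-\epsilon}\,w^T(A+\lambda I)w,\qquad w\in H,\ t\in\mathcal B. \tag{18}
$$

The tilting density is at most $e^{2\gamma\sqrt v\,d}$. So regularity and (12) give $\|\Pi_{H^\perp}m(t)\|\le e^{-\gamma d}$. Let $W\subset H$ be spanned by the eigenvectors of $A$ with eigenvalue at least $\lambda$. Combining the last bound with (18),
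$$
\|\Pi_{W^\perp}m(t)\|^2\le Kd^3\lambda^{1-\epsilon},\qquad t\in\mathcal B. \tag{19}
$$

For $w_i=\Pi_We_i$ we have $\lambda\|w_i\|^2\le w_i^TAw_i\le A_{ii}$. Thus $|w_i^Tm|^2\le Kd^3\lambda^{-\epsilon}A_{ii}$ on $\mathcal B$, by (18). Also $|w_i^Tm|^2\le Kd^3\lambda^{-1}A_{ii}$ on the complex ball of radius $r/4$, by (14). A second use of the two-constants theorem, with $(1-\epsilon)^2\ge1-2\epsilon$, gives
$$
|w_i^Tm(g+zu)|^2\le Kd^3\lambda^{-2\epsilon}A_{ii} \tag{20}
$$
for all $g\in F$ with $\|g\|\le\eta r/4$, unit $u\in F$, and complex $|z|\le r_0:=\eta^2r/4$.

*Step 3: reduction to one variable.* Write $\Pi_Fe_i=p_iu_i$ with $p_i\ge0$ and unit $u_i\in F$. Then $\sum_ip_i^2=q$.

Let $g_0\sim N(0,\rho^2\Pi_F)$, and let $g$ be $g_0$ conditioned on $\|g_0\|^2\le2\rho^2q$, an event of probability at least $1/2$. Choose the constant $\rho>0$ so small that $\|g\|\le\eta r/4$ and $\Sigma_l(g)\succeq(\delta/2)I$ on $F$. This is possible by $q\le vd/\delta$ and (14) with $j=3$. For $|z|\le r_0$, define the analytic function
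$$
f(z)=\sum_{i=1}^np_i\,\mathbb E\,m_i(g+zu_i).
$$
It has three properties. First,
$$
f'(0)=\mathbb E\operatorname{tr}(\Sigma_l(g)\Pi_F)\ge\delta q/2. \tag{21}
$$

Second, the coordinates of $U_l$ are at most $2B\sqrt{v/L}$ in modulus. Hence
$$
|m_i(\zeta)|\le2B\sqrt{v/L}\;e^{\Lambda_l(\operatorname{Re}\zeta)-\operatorname{Re}\Lambda_l(\zeta)}.
$$
By (14) with $j=2$, the exponent is at most $K\|\operatorname{Im}\zeta\|^2$. Since $\sum_ip_i\le\sqrt{nq}$,
$$
|f(z)|\le KB\sqrt{qd}\;e^{K(\operatorname{Im}z)^2}. \tag{22}
$$

Third, for each $\lambda$ the splitting $m=\Pi_Wm+\Pi_{W^\perp}m$ gives $f=f_1+f_2$ with
$$
|f_1(z)|\le Kd^3\lambda^{-\epsilon}\quad(|z|\le r_0),\qquad |f_2(s)|\le Kd^2\lambda^{(1-\epsilon)/2}\quad(-1\le s\le1). \tag{23}
$$
The bound on $f_1$ follows from (20) and $\sum_ip_i\sqrt{A_{ii}}\le\sqrt{q\operatorname{tr}A}$.

For $f_2$, let $h=\Pi_{W^\perp}m$ on $\mathcal B$ and $h=0$ elsewhere. The likelihood ratio of $g_0+su_i$ to $g_0$ has second moment $e^{s^2/\rho^2}$. Therefore
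$$
\mathbb E|h_i(g+su_i)|\le2e^{1/(2\rho^2)}\big(\mathbb Eh_i(g_0)^2\big)^{1/2}.
$$
Summing with weights $p_i$ gives $|f_2(s)|\le K\big(q\,\mathbb E\|h(g_0)\|^2\big)^{1/2}$, and (19) applies.

*Step 4: polynomial approximation.* Put $r_1=d^{1/2-\epsilon}\le r_0$. We claim that for every $j\ge0$ some polynomial $P_j$ of degree at most $j$ satisfies
$$
|f-P_j|\le Kd^3(K/r_1)^j\quad\text{on }[-1,1], \tag{24}
$$
with $K$ independent of $j$.

If $j\le r_1^2$, take $\lambda=d^{-j}$, which is at least $e^{-\gamma d}$. Let $P_j$ be the Taylor polynomial of $f_1$. By (23), the error is at most
$$
Kd^3(d^\epsilon/r_0)^j+Kd^2d^{-j(1-\epsilon)/2},
$$
which gives (24). If $j>r_1^2$, let $P_j$ be the Taylor polynomial of $f$. By (22), $|f|\le Kd^{3/2}e^{Kj}$ on $|z|=r_1$, which again gives (24).

Put $r_2=d^{1/2-2\epsilon}$. By (24) and Bernstein's growth inequality,
$$
|P_{j+1}-P_j|\le Kd^4(Kd^{-\epsilon})^j\quad\text{on }|z|\le r_2.
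$$
So $P_j$ converges uniformly on this disc. The limit agrees with $f$ on $[-1,1]$, and hence equals $f$. For the constant $j_0=\lceil5/\epsilon\rceil$, we get $|f-P_{j_0}|\le1$ on the disc.

Apply Cauchy's estimate to $f-P_{j_0}$, and Bernstein's derivative inequality to $P_{j_0}$ on $[-r_2,r_2]$. With (21) and (22),
$$
\frac{\delta q}2\le f'(0)\le\frac{1+j_0(1+KB\sqrt{qd})}{r_2}\le Kd^{-\epsilon}\sqrt{qd}.
$$
This proves (17).

*Step 5: summation over the sections.* For a regular $l$, (17) and (a) give
$$
\|\Pi_H\Sigma_l\Pi_H\|_{\rm F}^2\le\delta vd+4v^2q=\delta vd+o(d).
$$
Moreover,
$$
\|\Sigma_l-\Pi_H\Sigma_l\Pi_H\|_{\rm F}\le2\,\mathbb E\big[\|U_l\|\,\|\Pi_{H^\perp}U_l\|\big]=o(1).
$$
Hence $\operatorname{tr}[(J\Sigma_l)^2]\le\|\Sigma_l\|_{\rm F}^2\le\delta vd+o(d)$, uniformly over regular sections.

For the other $O(n^{0.95})$ sections, $J^{1/2}\Sigma_lJ^{1/2}\preceq I$ gives $\operatorname{tr}[(J\Sigma_l)^2]\le vd$. Altogether, $\limsup\kappa_n\le\delta(1+v)^2/v$. Since $\delta>0$ was arbitrary, $\kappa_n\to0$. ∎

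### D. Proof of Lemma 9

Let $s\ge1$, and put $\beta=\rho^2/s$ and $u=\rho y/s$. Then
$$
\frac{\phi_s(y-\rho)+\phi_s(y+\rho)}{2\phi_{s+\rho^2}(y)}=\sqrt{1+\beta}\,e^{-\beta/2}\exp\Big\{\ln\cosh u-\frac{u^2}{2(1+\beta)}\Big\}.
$$
The prefactor is at most $1$. The convex conjugate of $\ln\cosh$ is
$$
\tfrac{1+x}2\ln(1+x)+\tfrac{1-x}2\ln(1-x)\ge\frac{x^2}2+\frac{x^4}{12},\qquad|x|\le1 .
$$
So the exponent is at most
$$
\sup_{x,u}\Big\{ux-\frac{u^2}{2(1+\beta)}-\frac{x^2}2-\frac{x^4}{12}\Big\}=\sup_x\Big\{\frac{\beta x^2}2-\frac{x^4}{12}\Big\}=\frac{3\beta^2}4\le\frac{3\rho^4}4 .
$$
Convolution preserves pointwise inequalities, so adding the signs one at a time proves the lemma. ∎

## References

[1] A. Joseph and A. R. Barron, "Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[2] Y. Takeishi, M. Kawakita, and J. Takeuchi, "Least squares superposition codes with Bernoulli dictionary are still reliable at rates up to capacity," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

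[3] Y. Takeishi and J. Takeuchi, "An improved analysis of least squares superposition codes with Bernoulli dictionary," arXiv:1801.02930, 2018.

[4] Y. Takeishi and J. Takeuchi, "Sparse superposition codes with binomial dictionary are capacity-achieving with maximum likelihood decoding," arXiv:2504.14262, 2025.

[5] M. Hayashi, "Information spectrum approach to second-order coding rate in channel coding," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[6] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[7] J. Scarlett, V. Y. F. Tan, and G. Durisi, "The dispersion of nearest-neighbor decoding for additive non-Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[8] E. MolavianJazi and J. N. Laneman, "A second-order achievable rate region for Gaussian multi-access channels via a central limit theorem for functions," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

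[9] V. Y. F. Tan, "Second-order asymptotics for the Gaussian multiple-access channel at corner points," arXiv:2608.18231, 2026.

[10] R. C. Yavas and V. Y. F. Tan, "Second-order asymptotics of the maximum weighted sum rate for discrete memoryless multiple-access channels," arXiv:2612.18352, 2026.

[11] Y. Polyanskiy and S. Verdú, "Empirical distribution of good channel codes with nonvanishing error probability," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[12] Y. Polyanskiy and Y. Wu, "Peak-to-average power ratio of good codes for Gaussian channel," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[13] Yu. V. Linnik and I. V. Ostrovskii, *Decomposition of Random Variables and Vectors*. AMS, 1977.

[14] S. Verdú and T. S. Han, "A general formula for channel capacity," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[15] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[16] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. Academic Press, 1980.

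[17] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[18] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge Univ. Press, 1995.

[19] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.
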